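\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Md}{\mathcal{M}_d}
\newcommand{\Sd}{\mathrm{Sym}_d}
\newcommand{\hs}[1]{|#1|_{S_2}}
\newcommand{\op}[1]{|#1|_{S_\infty}}
\newcommand{\Cs}{\mathcal{C}_{s,r}}
\newcommand{\Hi}{\mathcal{H}}

\title{The second order minimax risk for stable LTI state space models\\ and the best van Trees prior}
\author{Claude}
\date{Autonomous unpublished manuscript}

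\begin{document}
\maketitle

\begin{abstract}
The $d\times d$ matrix of a linear time-invariant (LTI) model with Gaussian noise is to be estimated from $N$ steps of one trajectory. Its singular values lie in a fixed interval $[s,r]$, with $0<s<r<1$. For isotropic noise we prove that the minimax mean square risk equals
\[
\frac{d^2}{N}\Big(1-s^2-(\kappa_d+o(1))\,\big(4s(1-s^2)\big)^{2/3}(d/N)^{1/3}\Big)
\]
as $N/d\to\infty$, uniformly in $d$. Here $\kappa_d$ is the lowest eigenvalue of a matrix Airy operator, and $\kappa_d\to\frac35(3\pi/4)^{2/3}$. The same expression is a lower bound uniformly over all nonsingular noise covariances. To second order it is therefore the best covariance-free lower bound on this class. The bound of Djehiche and Mazhar needs $N\gg d^2$ to reach the first term.

The proofs use priors built from a log-gas and a correction of the singular values of the least squares estimator. The same tools show that the least Fisher information of a prior on the unit operator norm ball is at least $\pi^2d^3/3$, and is asymptotic to this value as $d\to\infty$.
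\end{abstract}

\section{Introduction}

\subsection{Statement of the problem}
We observe the states $x_1,\dots,x_N\in\R^d$ of the system
\begin{equation}\label{model}
x_{t+1}=Ax_t+B\varepsilon_t,\qquad x_0=0,
\end{equation}
where the $\varepsilon_t$ are independent $\mathcal N(0,I_d)$ vectors and $B$ is nonsingular. Two numbers $0<s<r<1$ are fixed throughout, and the unknown real matrix $A$ belongs to
\[
\Cs=\{A:\ s\le s_{\min}(A)\le s_{\max}(A)\le r\}.
\]
This is a stable part of the class $\mathcal C_s=\{A: s_{\min}(A)\ge s\}$ introduced by Djehiche and Mazhar \cite{DM}. The minimax mean square risk over a class $\mathcal C$ is
\[
\mathcal E_2(\mathcal C;B)=\inf_{\hat A}\sup_{A\in\mathcal C}\E\hs{\hat A-A}^2 ,
\]
where $\hs\cdot$ is the Frobenius norm. Estimators may depend on $B$, so our lower bounds also hold when $B$ is unknown.

The ideal form of a lower bound that does not involve $B$ is taken in \cite{DM} to be $d^2(1-s^2)/N$. This is the asymptotic Cram\'er-Rao value at $A=sI_d$, $B=I_d$. We determine how close to it such a bound can come on $\Cs$.

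\subsection{Discussion of the related literature}
Four lines of work bear on the question.
\begin{itemize}
\item The closest result is \cite[Theorem 4.1]{DM}. It states that, for all $B$ and all $\epsilon>0$,
\begin{equation}\label{DMbound}
\mathcal E_2(\mathcal C_s;B)\ge d^2\Big(\sum_{i=0}^{N-2}(N-1-i)(s+\epsilon)^{2i}+\frac{2(d+2)^2}{\epsilon^2}\Big)^{-1}.
\end{equation}
The argument is a van Trees inequality with a prior on an operator norm ball in $\mathcal C_{s,s+\epsilon}$. The right-hand side approaches $d^2(1-s^2)/N$ only if $N\gg d^2$, and the best $\epsilon$ then leaves a relative loss of order $(d^2/N)^{1/3}$. When $B=I_d$, an intermediate step of that argument gives a loss of order $(d/N)^{1/3}$. The Fisher information used there needs a correction; see Remark \ref{rem:DM}.

\item Simchowitz et al.\ \cite{SMTJR} prove minimax bounds in operator norm, up to unspecified constants. Jedra and Proutiere \cite{JP} prove instance-specific lower bounds for locally stable algorithms. For stable systems and long enough trajectories, Zhou and Tu \cite{ZT} bound the mean square risk of least squares by a constant multiple of its central limit value, with a general noise covariance. These results do not resolve a second order term.

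\item For a parameter of fixed dimension, Levit \cite{L80,L85} and Bickel \cite{Bi} related second order minimax risk to least Fisher information and to the ground state of a differential operator. For fixed $d$, the form of our answer is the one their theory suggests. That theory does not cover a dimension that grows with the sample size.

\item The least Fisher information of a prior on a domain is four times its first Dirichlet eigenvalue. Gunes and Naor \cite{GN} found the order of this eigenvalue for the unit balls of all unitarily invariant norms; for the operator norm it is $d^3$. For complex Hermitian matrices, invariant ground state problems reduce exactly to free fermions \cite{BIPZ}, which leads to the functional $\int\rho^3$ of the spectral density. This functional is also, up to a constant, Voiculescu's free Fisher information \cite{Vo}. These works suggest the variational problems used below. For real matrices we prove the required bounds directly.
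\end{itemize}

\subsection{Main contribution}
The bound \eqref{DMbound} raises three questions.
\begin{itemize}
\item How small can the Fisher information of a prior on the operator norm ball be?
\item Does a sharp lower bound that holds for all $B$ require $N\gg d^2$?
\item Is the loss relative to $d^2(1-s^2)/N$ real, and what is its exact size?
\end{itemize}
Section 2 answers the first: the least information is at least $\pi^2d^3/3$ and is asymptotic to it. Section 3 studies the lowest Dirichlet eigenvalue $\kappa_d$ of $-d^{-3}\Delta+d^{-1}\tr P$ on the cone of positive definite matrices $P$. It proves that $\kappa_d\to\frac35(3\pi/4)^{2/3}=1.062\ldots$

The other two questions are answered in Sections 4 and 5. Theorem \ref{thm:lower} shows that, as $N/d\to\infty$,
\begin{equation}\label{main}
\mathcal E_2(\Cs;B)\ge\frac{d^2}{N}\Big(1-s^2-(\kappa_d+o(1))\big(4s(1-s^2)\big)^{2/3}(d/N)^{1/3}\Big)
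\end{equation}
uniformly in $d$ and $B$. Since $\Cs\subset\mathcal C_s$, the bound holds for $\mathcal C_s$ too, so $N\gg d$ suffices. Theorem \ref{thm:upper} gives an estimator that attains \eqref{main} on $\Cs$ when $B=\sigma I_d$. Thus neither the exponent nor the constant can be improved on this class by a bound that is free of $B$. The probabilistic estimates, the construction of the priors, and an inequality for divided differences are proved in Appendices A, B and C.

\subsection*{Frequently used notation}
\begin{itemize}
\item $\Md$ is the space of real $d\times d$ matrices and $\Sd$ is the subspace of symmetric ones, both with the Frobenius inner product. We write $M^*$ for the transpose, $\sym M=(M+M^*)/2$, and $|M|_{S_p}$ for the Schatten norms. Inequalities between symmetric matrices refer to the L\"owner order, and scalars stand for multiples of $I_d$. Functions such as $P\wedge L=\min(P,L)$ act on eigenvalues.
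\item For a vector field $g$ on a matrix space, $Dg$ is its derivative, $\|Dg\|$ is the operator norm of that linear map, and $\dv g$ is its trace.
\item A \emph{prior} is a probability density $\Pi=\phi^2$ with $\phi$ Lipschitz on the whole space and compactly supported. Its Fisher information is $J(\Pi)=4\int|\nabla\phi|^2$. It is \emph{invariant} if it is unchanged by $M\mapsto UMV$ on $\Md$, or by $P\mapsto UPU^*$ on $\Sd$, for all orthogonal $U,V$.
\item $f[y,z]=(f(y)-f(z))/(y-z)$, with $f[y,y]=f'(y)$.
\item We set
\[
v=1-s^2,\qquad \gamma=\frac dN,\qquad h=\Big(\frac{2v^2\gamma}{s}\Big)^{1/3},\qquad b=\Big(\frac{3\pi}4\Big)^{2/3},
\]
so that $2sh=4v^2\gamma/h^2=(4sv)^{2/3}\gamma^{1/3}$.
\item Positive constants $c,C$ may vary between lines. They may depend on $s$, $r$ and an accuracy parameter $\eta$, but never on $d,N,A,B$.
\end{itemize}

\section{Least Fisher information on the operator norm ball}
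Let $J_d$ be the infimum of $J(\Pi)$ over priors supported in $\{M\in\Md:\op M\le1\}$. For a ball of radius $\epsilon$ the infimum is $J_d/\epsilon^2$.

\begin{theorem}\label{thm:ball}
We have $J_d\ge\pi^2d^3/3$ for every $d$, and $J_d/d^3\to\pi^2/3$ as $d\to\infty$. Equivalently, the first Dirichlet eigenvalue of the ball is at least $\pi^2d^3/12$ and is asymptotic to this value.
\end{theorem}

The theorem rests on two propositions, both of which are used again in Section 3. The first bounds a quadratic functional of an arbitrary spectral measure from below by a linear one. It is proved in Appendix C.

\begin{proposition}\label{prop:loewner}
Consider either of the following cases.
\begin{enumerate}
\item[(i)] $I=(-1,1)$, $F=\artanh$, $K=F^2/2+\pi^2/8$ and $c_F=\pi^2/6$.
\item[(ii)] $I=(0,\infty)$, $c_F=8b/5$, and
\[
F(y)=\frac4\pi\Big(\sqrt b+\int_{\sqrt b}^\infty\frac{y-b}{w^2+y-b}\,dw\Big),\qquad K(y)=\frac{F(y)^2}2+2(b-y).
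\]
\end{enumerate}
Then $F$ is smooth and increasing on $I$, and every finitely supported positive measure $\mu$ on $I$ satisfies
\begin{equation}\label{loewner}
\iint F[y,z]\,d\mu(y)\,d\mu(z)\ge2\int K\,d\mu-c_F .
\end{equation}
In case (ii), $K$ is decreasing and tends to $0$ at infinity.
\end{proposition}

The second produces priors with a prescribed spectral density. It is proved in Appendix B. Let $y_1\le\dots\le y_d$ denote the eigenvalues when the space is $\Sd$, and the singular values when it is $\Md$.

\begin{proposition}\label{prop:prior}
Let $\rho$ be a smooth probability density with compact support in $(0,R)$. On each of $\Sd$ and $\Md$ there are, for large $d$, invariant priors $\Pi_d$ supported in $\{0<y_1\le y_d<R\}$ such that
\[
\limsup_{d\to\infty}\frac{J(\Pi_d)}{d^3}\le\frac{\pi^2}3\int\rho^3,\qquad
\lim_{d\to\infty}\E_{\Pi_d}\frac1d\sum_iy_i=\int y\rho(y)\,dy .
\]
\end{proposition}

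\begin{proof}[Proof of Theorem \ref{thm:ball}]
Expanding $\int|\nabla\phi+\phi g|^2\ge0$ gives the classical vector field form of Barta's inequality,
\begin{equation}\label{barta}
\int|\nabla\phi|^2\ge\int\big(\dv g-|g|^2\big)\phi^2 ,
\end{equation}
for any field $g$ that is $C^1$ near the support of $\phi$. By a dilation we may assume that this support lies in the open ball. Let $F=\artanh$ and
\[
g(M)=d\sum_{k\ge0}\frac{M(M^*M)^k}{2k+1}.
\]
This field applies $d\cdot F$ to the singular values and satisfies $g(UMV)=Ug(M)V$. At $M=\diag(y_1,\dots,y_d)$, the map $d^{-1}Dg$ has the eigenvectors $e_{ii}$, $e_{ij}+e_{ji}$ and $e_{ij}-e_{ji}$ for $i<j$. The eigenvalues are $F'(y_i)$, $F[y_i,y_j]$ and $F[y_i,-y_j]$, as one checks on each monomial; see also \cite{CST}.

Put $\mu=\frac1{2d}\sum_i(\delta_{y_i}+\delta_{-y_i})$. Since $F'(y)\ge F[y,-y]$,
\[
\dv g\ge\frac d2\sum_{i,j}\big(F[y_i,y_j]+F[y_i,-y_j]\big)=d^3\iint F[y,z]\,d\mu\,d\mu,
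\qquad \hs g^2=d^3\int F^2d\mu .
\]
Case (i) of Proposition \ref{prop:loewner} gives $\dv g-\hs g^2\ge\pi^2d^3/12$ everywhere in the open ball, and \eqref{barta} yields the lower bound. For the upper bound, use Proposition \ref{prop:prior} with $R=1$ and let $\rho$ tend in $L_3$ to the uniform density.
\end{proof}

For the finitely many small $d$ one can take $\phi\propto(1-\op M)_+$. Hence, for every $d$ and every $\theta>0$,
\begin{equation}\label{ballprior}
\text{some invariant prior on }\{\op M\le\theta\}\text{ has }J\le Cd^3/\theta^2 .
\end{equation}

\begin{remark}\label{rem:DM}
In the proof of \cite[Theorem 4.1]{DM}, a prior on a ball of radius at most $\epsilon$ is assigned an information matrix of trace $2d(d+1)(d+2)/\epsilon^2$. By Theorem \ref{thm:ball}, no prior achieves this when $d\ge6$. The discrepancy comes from \cite[Proposition 4.1]{DM}, where the Jacobian of the singular value decomposition is taken to be $\prod_iy_i^{d-1}$ in place of $\prod_{i<j}|y_i^2-y_j^2|$. Our proofs use no result from \cite{DM}.
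\end{remark}

\section{The matrix Airy constant}
A prior on $\Cs$ pays for its Fisher information. It also pays for moving the singular values above $s$, where estimation is easier. The resulting trade-off is
\[
\kappa_d=\inf_\Pi\mathcal Q_d(\Pi),\qquad \mathcal Q_d(\Pi)=\frac{J(\Pi)}{4d^3}+\E_\Pi\frac{\tr P}d,
\]
where $\Pi$ ranges over priors on $\Sd$ supported in $\{P\ge0\}$. This is the lowest Dirichlet eigenvalue of $-d^{-3}\Delta+d^{-1}\tr P$ on the positive definite cone. In particular $\kappa_1=2.338\ldots$ is minus the first zero of the Airy function.

For a $C^1$ field $G:\Sd\to\Sd$, put
\[
\mathcal RG=d^{-2}\dv G-d^{-1}\hs G^2 .
\]
The next theorem supplies a prior for the lower bound and a field for the estimator, with bounds that do not depend on $d$.

\begin{theorem}\label{thm:airy}
We have $\kappa_d\ge3b/5$ for all $d$, and $\kappa_d\to3b/5$ as $d\to\infty$. Moreover, for each $\eta>0$ there is $L\ge1$ such that the following hold for every $d$.
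\begin{enumerate}
\item[(a)] Some invariant prior $\Pi$ supported in $\{0\le P\le L\}$ has $\mathcal Q_d(\Pi)\le\kappa_d+\eta$.
\item[(b)] Some $C^1$ field $G$, with $\op G\le L$ and $\|DG\|\le L$ on all of $\Sd$, satisfies
\begin{equation}\label{certificate}
\mathcal RG(P)+\frac1d\tr(P\wedge L)\ge\kappa_d-\eta\qquad\text{whenever }P\ge-1/L .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Put $\delta=\eta/4$. Both (a) and (b) remain true when $L$ is increased.

\emph{Step 1: an explicit field.} Take $F,K$ from case (ii) of Proposition \ref{prop:loewner}. Since $K$ decreases to $0$, we can choose $R\ge\delta$ such that $mK(m)/R\le\delta$ for all $m\in[\delta/2,R]$. For $y\ge-\delta$ set
\begin{equation}\label{explicit}
m(y)=\frac{y+2\delta}{1+(y+2\delta)/R}\in[\delta/2,R],\qquad f(y)=F(m(y)).
\end{equation}
Extend $f$ smoothly to $\R$, keeping $f$ and $f'$ bounded, and let $G(P)=f(P)/2$. By the Daleckii-Krein formula \cite[Chapter V]{Bh}, $DG(P)$ is self-adjoint with eigenvalues $f[y_i,y_j]/2$, $i\le j$. So $\op G$ and $\|DG\|$ are bounded independently of $d$.

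Let $P\ge-\delta$, $m_i=m(y_i)$ and $w_i=1-m_i/R$. Then $f[y_i,y_j]=w_iw_jF[m_i,m_j]\ge0$. Applying \eqref{loewner} to $\mu=d^{-1}\sum_iw_i\delta_{m_i}$ gives
\[
\frac{\dv G}{d^2}\ge\frac1{4d^2}\sum_{i,j}w_iw_jF[m_i,m_j]
\ge\frac1{2d}\sum_iw_iK(m_i)-\frac{2b}5
\ge\frac1{2d}\sum_iK(m_i)-\frac{2b}5-\delta .
\]
Now $K(m_i)/2=f(y_i)^2/4+b-m_i$ and $m_i\le(y_i\wedge R)+2\delta$. Therefore
\begin{equation}\label{largecert}
\mathcal RG(P)+\frac1d\tr(P\wedge R)\ge\frac{3b}5-3\delta\qquad(P\ge-\delta).
\end{equation}
Using \eqref{barta} with $g=d\cdot G$, we get $\kappa_d\ge3b/5-3\delta$. As $\delta$ was arbitrary, $\kappa_d\ge3b/5$.

\emph{Step 2: large $d$.} The function $\rho_*(y)=\frac2\pi\sqrt{b-y}$ on $(0,b)$ is a probability density, with
\[
\int y\rho_*=\frac{2b}5,\qquad\frac{\pi^2}{12}\int\rho_*^3=\frac13\int(b-y)\rho_*=\frac b5 .
\]
Approximate it in $L_3$ by smooth densities with compact support in $(0,b)$. Proposition \ref{prop:prior} then gives $d_0=d_0(\delta)$ and, for each $d\ge d_0$, an invariant prior supported in $\{0\le P\le b\}$ with $\mathcal Q_d\le3b/5+\delta$. This proves the convergence of $\kappa_d$, and (a) for $d\ge d_0$. Together with \eqref{largecert}, it also proves (b) for $d\ge d_0$.

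\emph{Step 3: $d<d_0$.} Only finitely many dimensions remain, so $L$ may now depend on $d$. For (a), average a nearly optimal density over orthogonal conjugations. By Cauchy-Schwarz, its square root remains Lipschitz and $J$ does not increase.

For (b), note that $\tr P\ge\hs P$ on the cone. The potential is thus confining, and the operator has a ground state $\phi$ that is smooth and positive in the open cone. On $\{P>-2\delta\}$ put
\[
G_0(P)=-d^{-1}\nabla\log\phi(P+2\delta),\qquad V(P)=d^{-1}\tr P+2\delta .
\]
The eigenvalue equation reads $\mathcal RG_0=\kappa_d-V$. Choose a smooth function $\vartheta$ with $|\nabla\vartheta|^2\le\delta$ that vanishes on the compact set $\{P\ge-\delta,\ V\le\kappa_d\}$ and equals $\pi/2$ outside a bounded set. On $\{P\ge-\delta\}$, the field $G=G_0\cos^2\vartheta$ satisfies
\begin{align*}
\mathcal RG&=(\kappa_d-V)\cos^2\vartheta+\frac1d\Big|G_0\cos\vartheta\sin\vartheta-\frac{\nabla\vartheta}d\Big|_{S_2}^2-\frac{|\nabla\vartheta|^2}{d^3}\\
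&\ge\kappa_d-V-\delta .
\end{align*}
A smooth cutoff outside a neighbourhood of $\{P\ge-\delta\}$ makes $G$ a smooth compactly supported field on $\Sd$. Take $L\ge1/\delta$ large. If $P\le L$, the last display gives \eqref{certificate}. Otherwise $G$ vanishes near $P$, and $d^{-1}\tr(P\wedge L)\ge L/d-\delta\ge\kappa_d$.
\end{proof}

\section{Minimax lower bound for every noise covariance}
The main result of this section requires no control of the condition number of $B$.

\begin{theorem}\label{thm:lower}
For $0<s<r<1$ and $\alpha>0$ there is $C_0=C_0(s,r,\alpha)$ such that, for all $d\ge1$, all $N\ge C_0d$ and all nonsingular $B$,
\[
\mathcal E_2(\mathcal C_s;B)\ge\mathcal E_2(\Cs;B)\ge\frac{d^2}N\big(v-2sh(\kappa_d+\alpha)\big).
\]
\end{theorem}

An invariant prior lets noisy coordinates excite quiet ones, which can increase the information in the data. We first bound this effect when the noise variances are comparable on average. We then show that, unless the risk already exceeds $d^2/N$, they become comparable once a fraction $O(d/N)$ of the coordinates is removed.

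\begin{proof}
Let $\eta=\alpha/3$ and take $\gamma$, hence $h$, small enough in terms of $s,r,\eta$. After a rotation, $BB^*=\diag(\tau_1,\dots,\tau_d)$ with $\tau_1\ge\dots\ge\tau_d>0$. Put $\Gamma=\sum_{k\ge0}A^kBB^*A^{*k}$. The score for the entry $A_{ij}$ is $\tau_i^{-1}\sum_{t<N}(x_{t+1}-Ax_t)_i\,x_{t,j}$, and its variance is at most $N\Gamma_{jj}/\tau_i$.

Suppose that some entries of $A$, including $A_{ij}$, have a joint prior $\Pi=\phi^2$ and that the others are fixed. The van Trees inequality \cite{GL} states that every estimator satisfies
\begin{equation}\label{vt}
\E_\Pi\E_A(\hat A_{ij}-A_{ij})^2\ge\frac1{N\E_\Pi\Gamma_{jj}/\tau_i+J_{ij}},\qquad J_{ij}=4\int(\partial_{ij}\phi)^2 .
\end{equation}

\medskip\noindent\textbf{Case 1: variances that are comparable on average.}
Let $\mathcal K=d^{-2}\sum_i\tau_i\sum_j\tau_j^{-1}\ge1$. We show that
\begin{equation}\label{case1}
\mathcal E_2(\Cs;B)\ge\frac{d^2}N\big(v-2sh(\kappa_d+\eta)-C\mathcal Kh^{3/2}\big).
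\end{equation}
Set $\theta=h^{3/4}$ and let $\Pi$ be the law of
\[
A=sI_d+hP+Q .
\]
Here $P$ has the prior $\Pi_0$ of Theorem \ref{thm:airy}(a), and $Q$ is the skew-symmetric part of an independent matrix drawn from \eqref{ballprior}. Taking a marginal does not increase Fisher information, and the symmetric and skew-symmetric subspaces are orthogonal. Hence
\begin{equation}\label{Jtotal}
J(\Pi)=\sum_{i,j}J_{ij}\le h^{-2}J(\Pi_0)+Cd^3\theta^{-2}.
\end{equation}
We have $u^*Au\ge s$ for all unit vectors $u$, and $\op{A-s}\le2\theta\le r-s$. So $A\in\Cs$. The law of $A$ is unchanged under conjugation by permutation matrices, and in particular $J_{ij}=J_{ji}$.

The binomial expansion gives
\[
\op{A^k-s^k}\le Ckr^k\theta,\qquad\op{A^k-s^k-ks^{k-1}(A-s)}\le Ck^2r^k\theta^2 .
\]
Define $a$ by $d^{-1}\E_\Pi\sum_k\hs{A^k}^2=(1+a)/v$. These estimates and $s_{\min}(A)\ge s$ imply
\begin{equation}\label{abound}
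0\le a\le\frac{2sh}v\E_{\Pi_0}\frac{\tr P}d+C\theta^2 .
\end{equation}
By permutation invariance, $\E_\Pi\sum_k(A^k)_{jj}^2\le(1+a)/v$, and $\E_\Pi\sum_k(A^k)_{jl}^2\le C\theta^2/d$ for $l\ne j$. With $\bar\tau=d^{-1}\sum_l\tau_l$, it follows that $\E_\Pi\Gamma_{jj}\le(1+a)\tau_j/v+C\theta^2\bar\tau$. So the right-hand side of \eqref{vt} is at least
\[
\frac v{N(1+a)}\cdot\frac1{\tau_j/\tau_i+z_{ij}},\qquad
z_{ij}=z_{ji}=\frac{vJ_{ij}}N+C\theta^2\bar\tau\Big(\frac1{\tau_i}+\frac1{\tau_j}\Big).
\]
For $t>0$ and $z\ge0$ we have
\[
\frac1{t+z}+\frac1{1/t+z}\ge2(1-z).
\]
Indeed, this is trivial for $z\ge1$. For $z<1$ the left side equals $(w+2z)/(1+zw+z^2)$ with $w=t+1/t\ge2$. It increases with $w$, so it is at least $2/(1+z)$.

Pairing $(i,j)$ with $(j,i)$ and summing, we obtain
\[
\mathcal E_2(\Cs;B)\ge\frac{v}{N(1+a)}\sum_{i,j}(1-z_{ij})
\ge\frac{d^2v}N\Big(1-a-\frac{vJ(\Pi)}{Nd^2}-C\mathcal K\theta^2\Big).
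\]
Insert \eqref{Jtotal} and \eqref{abound}. Since $4v^2\gamma/h^2=2sh$, the two main terms combine into $2sh\,\mathcal Q_d(\Pi_0)/v$. Both $\theta^2$ and $\gamma/\theta^2$ are at most $Ch^{3/2}$. This proves \eqref{case1}.

\medskip\noindent\textbf{Case 2: arbitrary variances.}
If $d=1$ then $\mathcal K=1$, so let $d\ge2$ and $p=\lfloor d/2\rfloor$. Rescale the data so that $\tau_{\lceil d/2\rceil}=1$, and put $w_i=\max(\tau_i,1/\tau_i)$.

Take $A=\frac{s+r}2I_d+H$, where $H$ vanishes outside the $p\times p$ block $i\le p$, $j>d-p$. Give that block the prior \eqref{ballprior} of radius $(r-s)/2$. Then $A\in\Cs$, and invariance gives $J_{ij}\le Cd$. The last $p$ coordinates are scalar autoregressions, so $\Gamma_{jj}\le C\tau_j$ for $j>d-p$. In the block, $\tau_i/\tau_j=w_iw_j\ge\max(w_i,w_j)$. Therefore \eqref{vt} gives
\[
\mathcal E_2(\Cs;B)\ge\frac cN\sum_{i\le p}\,\sum_{j>d-p}\Big(\frac{\tau_i}{\tau_j}\wedge\frac1\gamma\Big)
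\ge\frac{c_0d}N\sum_{i=1}^d\Big(w_i\wedge\frac1\gamma\Big),
\]
with $c_0=c_0(s,r)>0$. For odd $d$, the middle index can be included in the last sum because its term is the smallest.

If that sum is at least $d/c_0$, the risk is at least $d^2/N$ and the theorem holds. Otherwise the set $\mathcal T=\{i:w_i\le1/\gamma\}$ has $d'\ge d(1-\gamma/c_0)\ge d/2$ elements, and $\sum_{i\in\mathcal T}w_i\le d/c_0$. The variances indexed by $\mathcal T$ thus have $\mathcal K\le4/c_0^2$.

Restrict $A$ to be block diagonal, equal to $sI$ on the complement of $\mathcal T$. The coordinates outside $\mathcal T$ are then independent of the others and carry no information. Applying \eqref{case1} in dimension $d'$, where the value of $h$ is no larger, gives
\[
\mathcal E_2(\Cs;B)\ge\frac{d^2}N\big(v-2sh(\kappa_{d'}+\eta)-Ch^{3/2}\big).
\]
Either $d'=d$, or $d\ge c_0/\gamma$. In the second case both dimensions are large, and $\kappa_{d'}\le\kappa_d+\eta$ by Theorem \ref{thm:airy}. Finally $Ch^{3/2}\le2sh\eta$ for small $h$.
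\end{proof}

\section{A matching upper bound: correcting the singular values}
Let $\hat A_{\rm LS}=(\sum_{t<N}x_{t+1}x_t^*)(\sum_{t<N}x_tx_t^*)^{-1}$. Put $\bar A=\hat A_{\rm LS}$ if this matrix exists and $\op{\hat A_{\rm LS}}\le1$, and put $\bar A=0$ otherwise. With $G$ from Theorem \ref{thm:airy}(b), define
\begin{equation}\label{estimator}
\tilde A=\bar A-g(\bar A),\qquad g(M)=\frac{h^2}v\,M\,G(P(M)),\qquad P(M)=\frac{M^*M-s^2}{2sh}.
\end{equation}
The estimator uses neither $r$ nor the noise level. For large $d$ it keeps the singular vectors of $\bar A$ and multiplies each singular value $t$ by $1-\frac{h^2}{2v}f\big(\frac{t^2-s^2}{2sh}\big)$, with $f$ as in \eqref{explicit}.

\begin{theorem}\label{thm:upper}
Let $0<s<r<1$ and $\alpha>0$, and define $\tilde A$ with $\eta=\alpha/2$. There is $C_0=C_0(s,r,\alpha)$ such that, for all $d\ge1$, all $N\ge C_0d$ and $B=\sigma I_d$ with $\sigma>0$,
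\[
\sup_{A\in\Cs}\E\hs{\tilde A-A}^2\le\frac{d^2}N\big(v-2sh(\kappa_d-\alpha)\big).
\]
\end{theorem}

By scale invariance we take $B=I_d$. For $A\in\Cs$, the matrix $\Gamma=\sum_kA^kA^{*k}$ satisfies $1/v\le\Gamma\le1/(1-r^2)$. Set
\[
\hat\Gamma=\frac1N\sum_{t<N}x_tx_t^*,\qquad
\zeta=\frac1N\sum_{t<N}\varepsilon_tx_t^*\Gamma^{-1},\qquad
\Xi=\op{\hat\Gamma-\Gamma}+\op\zeta,
\]
and $\beta=v-d^{-1}\tr\Gamma^{-1}\ge0$. The following proposition, proved in Appendix A, replaces Stein's risk identity \cite{St} for our dependent data. Its errors involve $d$ and $N$ only through $\sqrt\gamma\le Ch^{3/2}$, which is small compared with the gain of order $h$.

\begin{proposition}\label{prop:stein}
Let $B=I_d$, $A\in\Cs$ and $N\ge d$.
\begin{enumerate}
\item[(a)] We have $(\E\Xi^8)^{1/8}\le C\sqrt\gamma$ and $\op{\bar A-A-\zeta}\le C\Xi^2$.
\item[(b)] Let $g:\Md\to\Md$ be $C^1$ with $Dg$ of polynomial growth. Put $M=A+\zeta$ and $\Lambda=(\E\|Dg(M)\|^2)^{1/2}$. Then
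\[
\frac N{d^2}\E\hs{\zeta-g(M)}^2\le v-(1-2\Lambda)\beta-\E\Big[\frac{2v}{d^2}\dv g(M)-\frac{\hs{g(M)}^2}{\gamma d}\Big]+C\Lambda\sqrt\gamma .
\]
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Write $P=P(M)$. The field in \eqref{estimator} has derivative
\[
Dg(M)[H]=\frac{h^2}vHG(P)+\frac h{sv}M\,DG(P)[\sym(M^*H)] .
\]
Thus $\|Dg(M)\|\le Ch(1+\op M^2)$, and $\Lambda\le Ch$.

By cyclicity, the trace of $H\mapsto M\,DG[\sym(M^*H)]$ on $\Md$ equals the trace of $S\mapsto DG[\sym(M^*MS)]$ on $\Sd$. We have $M^*M=s^2+2shP$. The map $S\mapsto\sym(PS)$ is self-adjoint with eigenvalues $(y_i+y_j)/2$, $i\le j$, so its nuclear norm is at most $d|P|_{S_1}$. It follows that
\[
\dv g\ge\frac{sh}v\dv G-Ch^2\big(d^2+d|P|_{S_1}\big),\qquad
\hs g^2\le\frac{s^2h^4}{v^2}\hs G^2+Ch^5|P|_{S_1}.
\]
Since $s^2h^4/(v^2\gamma)=2sh$,
\begin{equation}\label{transfer}
\frac{2v}{d^2}\dv g(M)-\frac{\hs{g(M)}^2}{\gamma d}\ge2sh\,\mathcal RG(P)-Ch^2\Big(1+\frac{|P|_{S_1}}d\Big).
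\end{equation}

Now take $M=A+\zeta$, and let $P_0=P(A)\ge0$ and $q=d^{-1}\tr(P_0\wedge L)$. We have $\op{P-P_0}\le C(\Xi+\Xi^2)/h$, so $\E\op{P-P_0}\le C\sqrt h$. Moreover,
\[
\mathcal RG(P)\ge\kappa_d-\eta-q-C\op{P-P_0}.
\]
If $\op{P-P_0}\le1/L$, this follows from \eqref{certificate} and Weyl's inequality. Otherwise it follows from $\mathcal RG\ge-L-L^2$ and $\sup_d\kappa_d<\infty$. Proposition \ref{prop:stein}(b) and \eqref{transfer} now give
\begin{equation}\label{almost}
\frac N{d^2}\E\hs{\zeta-g(A+\zeta)}^2\le v-2sh(\kappa_d-\eta)+Ch^{3/2}
+\Big[2shq+Ch^2\frac{\tr P_0}d-(1-Ch)\beta\Big].
\end{equation}

To bound the bracket, put $A_0=\Gamma^{-1/2}A\Gamma^{1/2}$. The equation $\Gamma=I_d+A\Gamma A^*$ gives $\Gamma^{-1}=I_d-A_0A_0^*$. By the arithmetic-geometric mean inequality and $e^x\ge1+x$,
\[
\beta=\frac{\hs{A_0}^2}d-s^2\ge|\det A|^{2/d}-s^2\ge\frac{s^2}d\tr\log\Big(I_d+\frac{2h}sP_0\Big).
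\]
The eigenvalues of $2hP_0/s$ lie in $[0,s^{-2}]$, so $\beta\ge ch\tr P_0/d$. Replacing $P_0$ by $P_0\wedge L$ and using $\log(1+x)\ge x-x^2/2$ also gives $\beta\ge2shq-Ch^2$. For small $h$, the bracket in \eqref{almost} is therefore at most $2shq-(1-Ch)\beta\le Ch^2$.

It remains to pass from $A+\zeta$ to $\bar A$. Both have operator norm at most $1+\Xi$. Proposition \ref{prop:stein}(a) and the bound on $Dg$ give
\[
\hs{(\tilde A-A)-(\zeta-g(A+\zeta))}\le C\sqrt d\,\Xi^2(1+\Xi^2).
\]
The $L_2$ norm of the right side is at most $C\gamma\sqrt d=C\sqrt\gamma\,d/\sqrt N$. By the triangle inequality in $L_2$,
\[
\frac N{d^2}\E\hs{\tilde A-A}^2\le v-2sh(\kappa_d-\eta)+Ch^{3/2},
\]
and the theorem follows for small $h$.
\end{proof}

Theorems \ref{thm:airy}, \ref{thm:lower} and \ref{thm:upper} combine as follows.

\begin{corollary}
Fix $0<s<r<1$. Let $\mathcal E$ denote either $\mathcal E_2(\Cs;\sigma I_d)$ or the infimum of $\mathcal E_2(\Cs;B)$ over nonsingular $B$.
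\begin{enumerate}
\item[(a)] As $N/d\to\infty$, uniformly in $d\ge1$,
\[
\mathcal E=\frac{d^2(1-s^2)}N\Big(1-(\kappa_d+o(1))\Big(\frac{16s^2d}{(1-s^2)N}\Big)^{1/3}\Big).
\]
\item[(b)] If $d\to\infty$ and $N/d\to\infty$, at any rates, then
\[
\mathcal E=\frac{d^2(1-s^2)}N\Big(1-\Big(\frac35+o(1)\Big)\Big(\frac{9\pi^2s^2d}{(1-s^2)N}\Big)^{1/3}\Big).
\]
\end{enumerate}
\end{corollary}

\begin{remark}
The upper bound concerns isotropic noise and a fixed $r<1$. We claim no upper bound for other covariances or for the unbounded class $\mathcal C_s$. The endpoints $s=0$ and $s=1$ are not covered, and we have not made $C_0$ explicit.
\end{remark}

\appendix
\section*{Appendix A: Proof of the probabilistic estimates}
\begin{proof}[Proof of Proposition \ref{prop:stein}]
(a) The concentration argument is standard. For a unit vector $u$, the vectors $(u^*x_t)_{t<N}$ and $(u^*\varepsilon_t)_{t<N}$ are images of the Gaussian vector $(\varepsilon_t)_{t<N}$ under linear maps into $\R^N$ of norm at most $1/(1-r)$. For unit vectors $u,w$, the sums $\sum_t(u^*x_t)(w^*x_t)$ and $\sum_t(u^*\varepsilon_t)(w^*x_t)$ are thus Gaussian quadratic forms of operator norm at most $C$ and Frobenius norm at most $C\sqrt N$. Also $\E\zeta=0$ and $0\le\Gamma-\E\hat\Gamma\le C/N$.

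Apply the Hanson-Wright inequality \cite{RV}, with $u,w$ ranging over a $1/4$-net of the sphere of size at most $9^d$. For $t\ge1$, with probability at least $1-e^{-t}$,
\[
\Xi\le C\Big(\sqrt{\frac{d+t}N}+\frac{d+t}N\Big)\le Ct\sqrt\gamma .
\]
The moment bound follows by integration.

If $\Xi\le(1-r)/2$, then $\hat\Gamma\ge1/2$, and $\hat A_{\rm LS}-A-\zeta=\zeta(\Gamma-\hat\Gamma)\hat\Gamma^{-1}$ has operator norm at most $2\Xi^2\le\Xi$. In this case $\op{\hat A_{\rm LS}}\le r+2\Xi\le1$, so $\bar A=\hat A_{\rm LS}$. If $\Xi>(1-r)/2$, then $\op{\bar A-A-\zeta}\le2+\Xi\le C\Xi^2$.

(b) Orthogonality of martingale increments and $\E x_tx_t^*\le\Gamma$ give
\[
\E\hs\zeta^2\le\frac dN\tr\Gamma^{-1}=\frac{d^2}N(v-\beta).
\]
Since $x_t$ does not depend on $\varepsilon_t$, Gaussian integration by parts gives
\[
\E\langle\zeta,g(M)\rangle=\frac1N\sum_{i,j}\E\sum_t(\Gamma^{-1}x_t)_j\frac{\partial g_{ij}(M)}{\partial\varepsilon_{t,i}}
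=\frac1N\E\tr\big(Dg(M)\circ T\big).
\]
Here $T(H)$ is the derivative of $\zeta$, viewed as a function of the noise, in the direction $(H\Gamma^{-1}x_t)_{t<N}$. In that direction $x_t$ has derivative $\sum_{k<t}A^kH\Gamma^{-1}x_{t-1-k}$. Hence $T=T_0+T_1$, where $T_0(H)=H\Gamma^{-1}$ and
\[
T_1(H)=H\Gamma^{-1}(\hat\Gamma-\Gamma)\Gamma^{-1}+\sum_{k\ge0}Y_kH^*A^{*k}\Gamma^{-1},\qquad
Y_k=\frac1N\sum_{k<t<N}\varepsilon_tx_{t-1-k}^*\Gamma^{-1}.
\]
As for $\zeta$, we have $\E\hs{Y_k}^2\le d\gamma$. The maps $H\mapsto XHY$ and $H\mapsto XH^*Y$ have Hilbert-Schmidt norm $\hs X\hs Y$. So the Hilbert-Schmidt norm of $T_1$ is at most $d\,\Xi+\sqrt d\sum_kr^k\hs{Y_k}$, whose $L_2$ norm is at most $Cd\sqrt\gamma$. That of $Dg$ is at most $d\|Dg\|$. By Cauchy-Schwarz,
\[
\E|\tr(Dg(M)\circ T_1)|\le Cd^2\Lambda\sqrt\gamma .
\]
The map $v\,\mathrm{Id}-T_0$ is positive semidefinite with trace $d^2\beta$. Therefore $\tr(Dg\circ T_0)\ge v\dv g-d^2\beta\|Dg\|$, and
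\[
\E\langle\zeta,g(M)\rangle\ge\frac vN\E\dv g(M)-\frac{d^2}N\Lambda(\beta+C\sqrt\gamma).
\]
Expanding $\E\hs{\zeta-g(M)}^2$ completes the proof.
\end{proof}

\section*{Appendix B: Construction of the priors}
We use the Hilbert transform $\Hi\rho(y)=\mathrm{p.v.}\int\rho(z)(y-z)^{-1}dz$. Cotlar's identity \cite[Section 5.1]{Gr} states that
\begin{equation}\label{cotlar}
2\Hi(\rho\,\Hi\rho)=(\Hi\rho)^2-\pi^2\rho^2\quad\text{almost everywhere}.\tag{B.1}
\end{equation}
It extends by continuity from Schwartz functions to $\rho\in L_4$. For bounded $\rho$ with compact support, multiply by $\rho$, integrate, and use the antisymmetry of $\Hi$ to get
\begin{equation}\label{cubic}
\int(\Hi\rho)^2\rho=\frac{\pi^2}3\int\rho^3 .\tag{B.2}
\end{equation}

The two partition function bounds in the next proof are of a kind that is standard for log-gases; see \cite[Section 2.6]{AGZ}. They are precise enough to let us confine the whole spectrum at a cost $o(d^3)$ in Fisher information. Constants in this appendix may depend on $\rho$ and $R$.

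\begin{proof}[Proof of Proposition \ref{prop:prior}]
On either space, the map $M\mapsto y=(y_1,\dots,y_d)$ is $1$-Lipschitz from the Frobenius norm to the Euclidean norm \cite{Bh}. It sends Lebesgue measure to a multiple of $\omega(y)\prod_{i<j}(y_j-y_i)\,dy$, where $\omega=1$ for $\Sd$ and $\omega=\prod_{i<j}(y_i+y_j)$ for $\Md$ \cite[Section 4.1]{AGZ}.

Split the convex hull of the support of $\rho$ into consecutive intervals $I_1,\dots,I_d$, each of mass $1/d$. Define
\[
W(x)=\int\log|x-z|\rho(z)\,dz,\qquad \ell=\int W\rho,\qquad\Theta(y)=\max_i\operatorname{dist}(y_i,I_i),
\]
\[
q(y)=\prod_{i<j}(y_j-y_i)\,e^{-d\sum_iW(y_i)},\qquad Z(t)=\int_{\Theta\le t}q(y)\,dy ,
\]
where the last integral is over ordered $y$. The function $W$ is smooth and $W'=\Hi\rho$. Let $t_0=d^{-1/4}$. For large $d$, all coordinates of points in $\{\Theta\le t_0\}$ lie in a fixed compact subset of $(0,R)$. The empirical measures of these points converge weakly to $\rho$, uniformly over that set.

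\emph{Lower bound on $Z(0)$.} Draw the $y_i$ independently, with densities $d\cdot\rho\,\mathbf 1_{I_i}$. Then
\[
\sum_{i<j}\E\log(y_j-y_i)\ge\tfrac12(d^2\ell-d\log R),\qquad\sum_i\E W(y_i)=d\ell .
\]
Their joint density is at most $(d\sup\rho)^d$. Jensen's inequality gives $\log Z(0)\ge-d^2\ell/2-Cd\log d$.

\emph{Upper bound on $Z(t_0)$.} Consider
\[
k(x)=\tfrac12\log(x^2+d^{-2})=-\log d+\int_0^\infty(1-\cos ux)e^{-u/d}\,\frac{du}u .
\]
The integral representation shows that $\iint k(x-z)\,d\nu(x)\,d\nu(z)\le0$ for compactly supported signed measures $\nu$ of total mass zero. Moreover $k\ge\log|\cdot|$, and the difference has integral $\pi/d$, so $W\le k*\rho\le W+C/d$. Taking $\nu=\sum_i\delta_{y_i}-d\cdot\rho$ gives
\[
2\sum_{i<j}\log(y_j-y_i)-d\log d\le\sum_{i,j}k(y_i-y_j)\le2d\sum_iW(y_i)-d^2\ell+Cd .
\]
So $\log q\le-d^2\ell/2+Cd\log d$. Since $Z(t_0)\le R^d\sup q$, we have $Z(t_0)\le e^nZ(0)$ for some positive integer $n\le Cd\log d$.

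\emph{The cutoff.} Divide $[0,t_0]$ into $n$ equal intervals. One of them, $[t,t']$, has $Z(t')\le eZ(t)$. Let $\chi(y)$ equal $1$ where $\Theta\le t$, equal $0$ where $\Theta\ge t'$, and be affine in $\Theta$ in between. As $\Theta$ is $1$-Lipschitz,
\[
\frac{\int|\nabla\chi|^2q}{\int\chi^2q}\le e\Big(\frac n{t_0}\Big)^2\le Cd^{5/2}\log^2d=o(d^3).
\]
Define $\Pi_d=\phi^2$, where $\phi(M)$ is the normalized multiple of $\chi(y)\,\omega(y)^{-1/2}\exp(-\frac d2\sum_iW(y_i))$. This is an invariant prior, and under it $y$ has density proportional to $\chi^2q$. Its support lies in $\{\Theta\le t_0\}$, which proves the assertions on the support and the mean. By Minkowski's inequality,
\[
\Big(\frac{J(\Pi_d)}{d^3}\Big)^{1/2}\le o(1)+\sup_{\Theta(y)\le t_0}\Big(\frac1d\sum_i\Big(\Hi\rho(y_i)+\frac1d\partial_i\log\omega(y)\Big)^2\Big)^{1/2}.
\]
For $\Sd$, the average converges uniformly to $\int(\Hi\rho)^2\rho$. For $\Md$, put $\tilde\rho(x)=(\rho(x)+\rho(-x))/2$. The limit is then
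\[
\int\Big(\Hi\rho(x)+\int\frac{\rho(z)}{x+z}\,dz\Big)^2\rho(x)\,dx=4\int(\Hi\tilde\rho)^2\tilde\rho .
\]
By \eqref{cubic} and $\int\tilde\rho^3=\frac14\int\rho^3$, both limits equal $\frac{\pi^2}3\int\rho^3$.
\end{proof}

\section*{Appendix C: An inequality for divided differences}
The proof uses a special property of the two extremal densities. Their Hilbert transforms continue analytically to operator monotone functions, whose divided differences form positive semidefinite kernels in L\"owner's theory \cite[Chapter V]{Bh}. We exhibit these kernels directly.

\begin{proof}[Proof of Proposition \ref{prop:loewner}]
In case (i), let $\rho=1/2$ on $(-1,1)$. Then $\Hi\rho=F$ on that interval, and
\[
F[y,z]=\frac12\int_{|w|>1}\frac{dw}{(w-y)(w-z)} .
\]
In case (ii), let $\rho(y)=\frac2\pi\sqrt{b-y}$ on $(0,b)$. For $0<y<b$, the substitution $z=b-w^2$ gives
\[
\Hi\rho(y)=\frac4\pi\,\mathrm{p.v.}\!\int_0^{\sqrt b}\Big(1-\frac{y-b}{w^2+y-b}\Big)dw=F(y),
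\]
because $\mathrm{p.v.}\int_0^\infty(w^2+y-b)^{-1}dw=0$. For all $y,z>0$,
\[
F[y,z]=\frac4\pi\int_{\sqrt b}^\infty\frac{w^2\,dw}{(w^2+y-b)(w^2+z-b)} .
\]
In both cases the kernel $F[y,z]$ is positive and is a Gram kernel. The function $F$ extends holomorphically to $\mathbb C\setminus(\R\setminus I)$, and its singularities at the finite endpoints of $I$ are logarithmic.

Put $K_0(y)=\int F[y,z]\rho(z)\,dz$. For $y$ in a compact subset of that complex domain and $\rho(z)>0$, the quantity $|F[y,z]|$ is bounded by a multiple of $1+|F(z)|$. So $K_0$ is analytic on $I$. By \eqref{cotlar}, almost everywhere on $\{\rho>0\}$,
\[
K_0=F\,\Hi\rho-\Hi(F\rho)=\tfrac12\big(F^2+\pi^2\rho^2\big)=K .
\]
Since $K$ is also analytic, $K_0=K$ on all of $I$. By \eqref{cubic}, $\int K\rho=\frac{2\pi^2}3\int\rho^3=c_F$. Applying the Gram kernel to the signed measure $\mu-\rho$ gives
\[
0\le\iint F[y,z]\,d\mu\,d\mu-2\int K\,d\mu+c_F ,
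\]
which is \eqref{loewner}. Finally, in case (ii), $F[y,z]$ decreases to $0$ as $y\to\infty$. By dominated convergence, so does $K=K_0$.
\end{proof}

\end{document}
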